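# Lower bounds on duopoly insurers' free-riding under a mandatory cyber data sharing regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barreto, Reinert, Wiesinger and Franke model two Cournot insurers with normally distributed claims and a logarithmic cost of data quality. They find that, when data sharing is mandatory, at most one insurer invests in a pure equilibrium. We determine how much of this conclusion survives in the same game if the insurers may randomize. Let $\varepsilon$ be the price of data quality relative to the profit at stake, and let $\varepsilon\to0$ with the ratio of initial noise to claims variance fixed. The game has exactly one symmetric equilibrium. In it, both insurers invest except with probability of order $\varepsilon$, and each randomizes over $\frac{3}{16\pi^2}\log^2(1/\varepsilon)+O(\log(1/\varepsilon))$ quality levels. No equilibrium has a free-riding probability of smaller order. In an equilibrium with $N$ levels in total, this probability is at least $e^{-2\pi\sqrt N}$ divided by a fixed power of $\log(1/\varepsilon)$. Wider participation makes the data worse: the mean squared error of the pooled estimate is asymptotically proportional to the expected number of investors.

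## 1. Introduction

Cyber insurers must price risks for which they have little reliable history. Both the OECD (2020) and EIOPA (2020) have therefore encouraged them to pool incident and claims data. However, an obligation to hand over data does not oblige anyone to spend money on making the data good.

Barreto et al. (2023) formalize this concern with a duopoly in which insurers first buy data quality and then compete in quantities. Without sharing, both may invest. With mandatory sharing, their Proposition 1 leaves room for at most one investor.

That proposition concerns pure strategies. It gives different roles to two identical firms and, as its authors observe, each would like to be the free-rider. Firms that cannot agree on their roles are more naturally described by a symmetric equilibrium, which must then be mixed. This leads to our research question: *How rare can free-riding be under mandatory sharing, and how complicated must an equilibrium be to make it rare?*

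Here free-riding means that at least one insurer invests nothing. We keep the model unchanged and focus on markets where the relative price $\varepsilon$ of data quality is small, with the ratio of initial noise to claims variance fixed. We obtain three results.

1. The conclusion that at most one insurer invests does not extend to mixed equilibria, even approximately. In the unique symmetric equilibrium, free-riding has probability of order $\varepsilon$. This equilibrium has finitely many quality levels, and we find their number asymptotically, including the leading constant.
2. What does extend is a lower bound. In every equilibrium, free-riding has probability at least of order $\varepsilon$. Reaching that order takes a number of levels at least of order $\log^2(1/\varepsilon)$.
3. The mandate multiplies the mean squared error of the insurers' cost estimates by a factor that is asymptotically between $5/3$ and $10/3$. The upper value is attained in the symmetric equilibrium.

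Section 2 reviews earlier work and Section 3 sets up the game. Section 4 states the results, Section 5 discusses them, and the appendix proves them.

## 2. Related work

Free-riding in security information sharing was identified by Gordon et al. (2003). The model of Barreto et al. (2023), which is the closest work to ours, builds on Gal-Or (1986). When firms acquire information about individual costs rather than a common cost, Ganuza and Jansen (2013) show that sharing can strengthen the incentive to acquire it.

More recent work studies mechanisms against free-riding in data collection (Karimireddy et al., 2022; Hakim et al., 2026) and sharing mandates that reduce welfare (Ni et al., 2026). We know of no analysis of the mixed equilibria of the game considered here.

That identical players randomize over who provides a public good is familiar from the volunteer's dilemma (Diekmann, 1985), where the choice is binary. For continuous choices, it is classical that analytic payoffs lead to finite supports (Karlin, 1959), and we use that argument. Stein et al. (2008) bound supports in games of finite rank, but our kernel $1/(s+t)$ has infinite rank. Our existence arguments use a potential in the sense of Monderer and Shapley (1996).

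The main task is to count the support, which turns out to be a problem about rational approximation of the logarithm. Errors of the form $e^{-c\sqrt N}$ in rational approximation go back to Newman (1964). Stahl (2003) found sharp asymptotics for power functions, and Trefethen et al. (2021) explain how the poles cluster. Our first order conditions amount to double interpolation at the mirror images of the poles, as in least squares rational approximation (Meier and Luenberger, 1967; Baratchart and Yattselev, 2009). In those problems the degree is prescribed. Here it is an unknown, determined by the requirement that no deviation be profitable.

We borrow three standard devices from complex analysis: the exponential representation of Aronszajn and Donoghue (1956), a Jensen–Littlewood counting argument, and a cancellation of poles like the one in the loop equations of random matrix theory. The versions we need are proved below.

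## 3. Market model

We recall the model of Barreto et al. (2023). Insurers $j=1,2$ offer quantities $q_j\in\mathbb R$ at the premium $a-b(q_1+q_2)$, where $a,b>0$. We write $j'$ for the rival of $j$. The claims cost per policy is $C\sim\mathcal N(0,\sigma)$, where $\sigma>0$ is the variance.

Insurer $j$ observes $C$ plus independent normal noise of variance $m_j\in(0,m_0]$. For this it pays $\log_\alpha(m_0/m_j)$, where $\alpha>1$. It *invests* if $m_j<m_0$.

### 3.1. Game formulation

In the first stage the insurers choose $m_1$ and $m_2$ simultaneously. In the second stage these choices are known, the signals are shared, and the insurers choose quantities. Each offers $(a-\hat C)/(3b)$, where $\hat C$ is the posterior mean of $C$. The first stage payoff is therefore

$$
J_j=\frac{1}{9b}\left(a^2+\sigma-\frac{1}{1/\sigma+1/m_1+1/m_2}\right)-\log_\alpha\frac{m_0}{m_j}.
$$

Define

$$
v=\frac{9b}{\log\alpha},\qquad \varepsilon=\frac{v}{m_0},\qquad \kappa=\frac{m_0}{\sigma},\qquad \eta=\frac{\kappa\varepsilon}{2},\qquad t_0=\eta+\varepsilon,\qquad L=\log\frac1\varepsilon .
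$$

Dividing the noise variance by $e$ costs $1/\log\alpha$, and $\varepsilon$ compares this price with the profit scale $m_0/(9b)$. Thus $\varepsilon$ is small when risk assessment is cheap or the market is large.

We call $t_j=\eta+v/m_j\in[t_0,\infty)$ the *level* of insurer $j$. The level $t_0$ means no investment. The posterior variance of $C$ is $v/(t_1+t_2)$, and maximizing $J_j$ is equivalent to minimizing the loss

$$
\frac{1}{t_1+t_2}+\log(t_j-\eta). \tag{1}
$$

Throughout, $O(\cdot)$, $\lesssim$ and $\asymp$ refer to sufficiently small $\varepsilon$. The constants, and the threshold for $\varepsilon$, depend only on $\kappa$. In particular, they are uniform over equilibria.

### 3.2. Mixed equilibria

A Nash equilibrium (NE) is a pair of probability measures $\mu_1,\mu_2$ on $[t_0,\infty)$, each concentrated on the best responses to the other. Put

$$
r_j(z)=\int\frac{d\mu_j(t)}{z+t},\qquad F_j(z)=r_{j'}(z)+\log(z-\eta)-c_j,
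$$

where $c_j$ is the least expected loss available to $j$. The equilibrium conditions are

$$
F_j\ge0\ \text{ on }[t_0,\infty),\qquad F_j=0\ \text{ on the support of }\mu_j. \tag{2}
$$

We say that $j$ *uses* the levels in the support of $\mu_j$. Let $M_j$ be their number, and let $N=M_1+M_2$. With $w_j=\mu_j(\{t_0\})$, the *free-riding probability* is

$$
\varphi=1-(1-w_1)(1-w_2)\ \ge\ \max(w_1,w_2).
$$

**Lemma 1.** *For all parameter values, every NE has the following properties.*

*(a) Each insurer uses finitely many levels, and those above $t_0$ are less than $1$. If $j$ uses $t$, then*

$$
\int\frac{d\mu_{j'}(s)}{(t+s)^2}\le\frac1{t-\eta},\qquad\text{with equality if }t>t_0. \tag{3}
$$

*(b) If $j$ uses $t>t_0$, then $\mu_{j'}([t_0,t))>\eta$. Consequently, $\max(w_1,w_2)\ge\min(1,\eta)$.*

*(c) If $w_j>0$, then $w_{j'}\le(\kappa+2)^2\varepsilon$.*

*Proof.* For $t\ge\max(1,t_0)$ we have $F_j'(t)\ge(t-\eta)^{-1}-t^{-2}>0$. So the levels above $t_0$ are less than $1$. They are finite in number because $F_j$ is analytic and nonconstant on $(\eta,\infty)$. Condition (3) is the first order condition for a minimum.

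If $j$ uses $t>t_0$, the second order condition is $2\int(t+s)^{-3}d\mu_{j'}(s)\ge(t-\eta)^{-2}$. Multiplying by $t$ and subtracting the equality in (3) gives

$$
\int\frac{t-s}{(t+s)^3}\,d\mu_{j'}(s)\ge\frac{\eta}{(t-\eta)^2}>\frac{\eta}{t^2}.
$$

The integrand is at most $t^{-2}$ for $s<t$ and is nonpositive otherwise. This proves the first part of (b). For the second, take the smallest level above $t_0$ used by either insurer. If there is none, then $w_1=w_2=1$.

Finally, (3) at $t=t_0$ gives $w_{j'}\le4t_0^2/\varepsilon=(\kappa+2)^2\varepsilon$. ∎

For pure strategies, part (b) recovers the finding of Barreto et al. that at most one insurer invests.

## 4. Analysis of the market's equilibria

We first describe the symmetric equilibrium, then give bounds for all equilibria, and finally compare the two information policies. The proofs are in the appendix.

### 4.1. Market with information sharing

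**Proposition 1.** *For all parameter values, the game with mandatory sharing has exactly one symmetric NE. Each insurer's probability $w$ of not investing satisfies*

$$
\min(1,\kappa\varepsilon/2)\le w\le(\kappa+2)^2\varepsilon .
$$

*For fixed $\kappa$ and $\varepsilon\to0$, the number of levels used by each insurer is*

$$
M=\frac{3}{16\pi^2}\,L^2+O(L).
$$

For example, if $m_0=\sigma$ and $\varepsilon=10^{-3}$, each insurer invests with probability at least $0.991$.

The next result limits what any equilibrium, symmetric or not, can achieve.

**Proposition 2.** *Every NE with mandatory sharing satisfies $\varphi\ge\min(1,\kappa\varepsilon/2)$. Moreover, for each $\kappa$ there is a constant $A$ such that, for all sufficiently small $\varepsilon$, every NE with $N$ levels in total satisfies*

$$
\varphi\ \ge\ L^{-A}\,e^{-2\pi\sqrt N}. \tag{4}
$$

By Proposition 1, the first bound has the best possible order in $\varepsilon$. The square root in (4) is also best possible, because the symmetric NE has $\varphi\asymp e^{-\pi\sqrt{8N/3}}$.

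In particular, an NE with $\varphi=O(\varepsilon)$ needs $N\ge(\frac1{4\pi^2}-o(1))L^2$ levels. The symmetric NE is asymptotically within a factor $3/2$ of this bound.

### 4.2. Comparison with the market without information sharing

Let $V$ be the mean squared error of an insurer's estimate of $C$. Under sharing, let $\bar n=2-w_1-w_2$ be the expected number of investors.

**Proposition 3.** *Fix $\kappa$ and let $\varepsilon\to0$.*

*(a) Every NE with mandatory sharing satisfies $1-O(\varepsilon)\le\bar n<2$ and*

$$
V=\bigl(\bar n+O(\varepsilon L)\bigr)\,v .
$$

*Pure NE exist and have $V/v\to1$. The symmetric NE has $V/v\to2$.*

*(b) Without sharing, NE exist, and in each of them both insurers have $V=(3/5+O(\varepsilon))\,v$.*

*(c) Each insurer's expected investment is $(L+O(1))/\log\alpha$, both in the symmetric NE with sharing and in every NE without sharing.*

## 5. Discussion and Conclusions

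The results support the concern of Barreto et al. about mandatory sharing, but they change what a regulator should look for. Free-riding need not be visible. In the symmetric equilibrium with small $\varepsilon$, both insurers nearly always invest, and to leading order they spend as much as they would without the mandate.

Nevertheless, their pooled estimate has asymptotically twice the mean squared error it would have with a single investor. It has $10/3$ times the error that each insurer would achieve alone without the mandate. In this model, participation and expenditure are therefore poor indicators of data quality.

Some limitations should be noted. The results use the normal distributions, logarithmic costs and observable qualities of the original model. The count of levels is asymptotic, and its error term may dominate at moderate $\varepsilon$. We also make no claim about which equilibrium a learning process would select.

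We have not determined the best constant in the exponent of (4). Our results place it between $\sqrt{8/3}\,\pi$ and $2\pi$. Closing this gap and counting the levels with more than two insurers are natural next steps.

## Appendix A. Additional results and proofs

Except in Lemmas 3 and 4 and in the existence and uniqueness part of Proposition 1, we assume that $\varepsilon$ is small. We often use $\eta\asymp t_0\asymp\varepsilon$ and

$$
|z+t|\ \ge\ t-\eta\ \asymp\ t\ \asymp\ t+t_0\qquad(t\ge t_0,\ \operatorname{Re}z\ge-\eta). \tag{5}
$$

### A.1. Elementary bounds

Let $\Lambda=(1+|c_1|)(1+|c_2|)$.

**Lemma 2.** *In every NE, $c_j\le1$, and $r_{j'}(t)\le L+1$ at each level $t$ used by $j$. Also,*

$$
\int_{t>t_0}\frac{d\mu_j(t)}{t}\le2L+2. \tag{6}
$$

*If $w_1,w_2<1$, then $\Lambda\lesssim\log L$. If the NE is also symmetric, then $\Lambda\asymp1$.*

*Proof.* The level $1+\eta$ gives a loss of at most $1$, so $c_j\le1$. At a level $t$ used by $j$ we have $r_{j'}(t)=c_j-\log(t-\eta)\le1+L$.

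Let $s$ be the lowest level used by $j'$. By Lemma 1(b), every level $t>t_0$ of $j$ exceeds $s$, so $1/t\le2/(t+s)$. The integral in (6) is thus at most $2r_j(s)\le2L+2$.

Suppose that $w_1,w_2<1$, and let $t_j^*>t_0$ be the highest level of $j$. Since $t_j^*>s$, we have $1/(2t_j^*)\le r_j(s)\le L+1$. By (5),

$$
c_j\ge\log(t_j^*-\eta)\ge-\log L-O(1).
$$

For an insurer with $t_j^*\ge t_{j'}^*$, condition (3) gives $4(t_j^*)^2\ge t_j^*-\eta$. Then $t_j^*\gtrsim1$ by (5), so $c_j=O(1)$. Both claims about $\Lambda$ follow. ∎

### A.2. The loss function in the complex plane

The next two lemmas do not use the equilibrium conditions. Let $\mu$ be a probability measure on $[t_0,\infty)$ consisting of $M$ atoms, let $c$ be real, and put

$$
F(z)=\int\frac{d\mu(t)}{z+t}+\log(z-\eta)-c,\qquad H=F-2\pi i .
$$

We use the principal logarithm on $\Omega=\mathbb C\setminus(-\infty,\eta]$, with boundary values taken from above on the cut. In the closed upper half-plane $\operatorname{Im}F\le\pi$, with equality on $(-\infty,\eta)$. Hence, away from the singularities,

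$$
|H|\ge\max(\pi,|F|)\quad\text{if }\operatorname{Im}z\ge0,\qquad H=\overline F\quad\text{on }(-\infty,\eta). \tag{7}
$$

The function $F$ tends to infinity at $\eta$, at its poles and at infinity. Near all other points of the cut, $|\operatorname{Im}F|$ is close to $\pi$. So $F$ has finitely many zeros in $\Omega$. Let $\Pi$ be the monic polynomial with these zeros, counted with multiplicity. It is real because $F(\bar z)=\overline{F(z)}$ on $\Omega$.

Fix $Y=16$ and define

$$
Q(z)=\prod_{t\in\operatorname{supp}\mu}(z+t),\qquad K=\frac{FHQ^2}{\Pi},\qquad k_y(t)=\frac{t}{t^2+y^2}-\frac{t}{t^2+Y^2}.
$$

For $t>0$ and $0\le y\le Y$, the kernel $k_y(t)$ is nonnegative and decreasing in $y$. For $s>0$,

$$
\int_s^\infty k_y(t)\,dt=\frac12\log\frac{s^2+Y^2}{s^2+y^2}. \tag{8}
$$

**Lemma 3.** *The degree of $\Pi$ is $2M+1$. For $0\le y\le Y$,*

$$
\log\frac{|K(iy)|}{|K(iY)|}=\int_\eta^\infty k_y(t)\left(\frac12+\frac1\pi\arctan\frac{F(t)}{2\pi}\right)dt .
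$$

*Proof.* The factor $Q^2$ cancels the double poles of $FH$, and $\Pi$ cancels its zeros. Thus $K$ is analytic in the upper half-plane, and continuous and nonzero on its closure except at $\eta$.

On $(\eta,\infty)$ the ratio $F/\Pi$ has no zeros and is eventually positive, so it is positive. We can therefore choose a continuous argument of $K$ with

$$
\arg K(t)=-\frac\pi2+\arctan\frac{F(t)}{2\pi}\qquad(t>\eta).
$$

As $z\to\eta$, the ratio $K(z)/\log^2|z-\eta|$ has a nonzero limit. So $\arg K$ extends continuously to $\eta$. Its value there is $-\pi$, because $F(t)\to-\infty$ as $t\downarrow\eta$. By (7), $K$ is real and nonzero on $(-\infty,\eta)$, so $\arg K=-\pi$ on that whole interval.

At infinity, $K(z)=z^{2M-\deg\Pi}\log^2|z|\,(1+o(1))$. Since $\arg K(t)\to0$ as $t\to+\infty$, it follows that

$$
\arg K(Re^{i\theta})=(2M-\deg\Pi)\,\theta+o(1)\qquad(R\to\infty),
$$

uniformly for $0\le\theta\le\pi$. Taking $\theta=\pi$ gives $\deg\Pi=2M+1$.

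The harmonic function $\arg K+\pi$ is bounded, so it is the Poisson integral of its boundary values. Consequently,

$$
\log K(z)=\text{const}+\frac1\pi\int_\eta^\infty\left(\frac1{t-z}-\frac t{1+t^2}\right)(\arg K(t)+\pi)\,dt .
$$

Take real parts at $iy$ and $iY$ and subtract. ∎

**Lemma 4.** *If $F$ has at most two zeros in the open upper half-plane, counted with multiplicity, then*

$$
\int_0^\infty\log\left|\frac{H(iy)}{F(iy)}\right|\frac{dy}{y}=\pi^2M+O(1),
$$

*with an absolute constant in the error term.*

*Proof.* Divide $F/H$ by $(z-\zeta)/(z-\bar\zeta)$ for each zero $\zeta$ in the open upper half-plane, and call the result $B$. It is continuous and nonzero on the closed second quadrant and analytic inside. It tends to $1$ at infinity, and by (7) it has modulus one on the negative axis.

Apply Cauchy's theorem to $z^{-1}\log B(z)$ on the part of this quadrant with $\delta\le|z|\le R$. Taking real parts and letting $\delta\to0$ and $R\to\infty$ gives

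$$
\int_0^\infty\log|B(iy)|\,\frac{dy}y=\frac\pi2\,\Delta,
$$

where $\Delta$ is the change in $\arg B$ along the real axis from $0$ to $-\infty$.

On that half-line, $F/H=\exp\bigl(2i\operatorname{arccot}(\operatorname{Re}F/\pi)\bigr)$, with $\operatorname{arccot}$ taking values in $(0,\pi)$. Moving left from one pole to the next, or from the last pole to $-\infty$, $\operatorname{Re}F$ goes from $-\infty$ to $+\infty$. Each of these $M$ intervals changes the argument by $-2\pi$. The initial interval and each removed factor change it by at most $2\pi$ in absolute value. Hence $\Delta=-2\pi M+O(1)$.

Finally, at $z=iy$ each removed factor has modulus between $\bigl|y-|\zeta|\bigr|/(y+|\zeta|)$ and $1$. By scaling, the integral of its log modulus against $dy/y$ is bounded by an absolute constant. ∎

### A.3. Consequences of the equilibrium conditions

We apply these constructions to $F_1$ and $F_2$, writing $H_j,\Pi_j,Q_j,K_j$ for the objects associated with $F_j$. The key fact is that a level $t$ used by $j$ is a zero of $F_j$, while $-t$ is a pole of $F_{j'}$.

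For $0\le y\le Y$, define

$$
\Gamma(y)=\prod_{j=1}^2|F_j(iy)H_j(iy)|,\qquad
U(y)=\frac1\pi\sum_{j=1}^2\int_{t_0}^\infty k_y(t)\arctan\frac{F_j(t)}{2\pi}\,dt .
$$

By (2) and (8), $U$ is nonnegative and nonincreasing, and

$$
U(y)\le\log(Y/y)\quad(y>0),\qquad U(0)-U(\varepsilon)\le1. \tag{9}
$$

**Lemma 5.** *In every NE there are $\nu\le2$ complex numbers $\zeta_1,\dots,\zeta_\nu$ such that, with $\bar y=\max(y,\varepsilon)$,*

$$
\Gamma(y)\asymp\Lambda^2e^{U(y)}\,\bar y\prod_{l=1}^{\nu}\frac{|y^2+\zeta_l^2|}{\bar y^{2}}\qquad(0\le y\le Y). \tag{10}
$$

*In a symmetric NE, either $\nu=0$, or $\nu=2$ and $\zeta_1=\zeta_2$. Moreover, in every NE,*

$$
\int_0^\infty\log\left|\frac{H_1H_2}{F_1F_2}(iy)\right|\frac{dy}{y}=\pi^2N+O(1). \tag{11}
$$

*Proof.* By Lemma 3, $F_1$ and $F_2$ have $2N+2$ zeros in total. Nonreal zeros come in conjugate pairs, and by (2) the zeros in $(t_0,\infty)$ have even multiplicity. So the zeros outside $(\eta,t_0]$ can be grouped in pairs $\{\zeta,\bar\zeta\}$.

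Each $F_j$ has an odd number of zeros, and thus at least one in $(\eta,t_0]$. There are therefore at most $N$ pairs. Each level $t>t_0$ used by $j$ supplies a pair $\{t,t\}$ for $F_j$, and this accounts for at least $N-2$ pairs. Let $\zeta_1,\dots,\zeta_\nu$ represent the remaining ones. Then $\nu\le2$, and the claim about symmetric NE follows from $F_1=F_2$. Lemma 4 applies to both functions and gives (11).

Now write

$$
\Gamma(y)=|K_1K_2(iy)|\,R(y),\qquad R(y)=\frac{|\Pi_1\Pi_2(iy)|}{|Q_1Q_2(iy)|^2}.
$$

Since $|iy-t|=|iy+t|$ for real $t$, the factors supplied by levels above $t_0$ cancel in $R$. Each remaining pair contributes $|iy-\zeta_l||iy-\bar\zeta_l|=|y^2+\zeta_l^2|$. At most ten linear factors are left in the numerator and denominator. Each has the form $|iy\pm s|$ with $s\in(\eta,t_0]$, and so is comparable to $\bar y$. The degree of the numerator exceeds that of the denominator by two. Therefore

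$$
R(y)\asymp\bar y^{\,2-2\nu}\prod_l|y^2+\zeta_l^2| .
$$

In Lemma 3, the interval $(\eta,t_0)$ contributes between $0$ and $\log(t_0/\eta)=O(1)$. Together with (8), this gives

$$
|K_1K_2(iy)|\asymp|K_1K_2(iY)|\,\bar y^{-1}e^{U(y)} .
$$

It remains to estimate $|K_1K_2(iY)|$. All levels are below $1$ and $c_j\le1$, so

$$
\operatorname{Re}F_j(z)\ge\log7-1-\tfrac17>\tfrac12\qquad(|z|\ge8).
$$

Hence $|\zeta_l|<8$ and $R(Y)\asymp1$. Also $F_j(iY)=-c_j+O(1)$, so $|F_j(iY)|\asymp|H_j(iY)|\asymp1+|c_j|$. Thus $|K_1K_2(iY)|\asymp\Gamma(Y)\asymp\Lambda^2$, which proves (10). ∎

The next lemma controls the correction $U$.

**Lemma 6.** *In every NE, the function $P(z)=F_1(z)F_2(-z)$ satisfies, for $0<y\le Y$,*

$$
2\pi^2U(y)\le\operatorname{Re}\bigl(P(iY)-P(iy)\bigr)+\frac{t_0}{y^2}\sum_{j=1}^2\int_{-\eta}^{t_0}|\operatorname{Re}F_j(t)|\,dt .
$$

*Proof.* The function $P$ is analytic in the upper half-plane. By (2), each pole of one factor on the real axis is cancelled by a zero of the other. The only remaining singularities are logarithmic ones at $\pm\eta$. At infinity, $P(z)k_y(z)=O(|z|^{-3}\log^2|z|)$. The residue theorem therefore gives

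$$
\int_{\mathbb R}P(t)k_y(t)\,dt=\pi i\,\bigl(P(iy)-P(iY)\bigr).
$$

When $z$ approaches the real axis from above, $-z$ approaches it from below. The boundary values of $P$ thus satisfy

$$
\operatorname{Im}P(t)=\pi\,\mathbf 1_{\{t<\eta\}}\operatorname{Re}F_2(-t)-\pi\,\mathbf 1_{\{t>-\eta\}}\operatorname{Re}F_1(t).
$$

Taking imaginary parts and using that $k_y$ is odd, we obtain

$$
\int_{-\eta}^\infty k_y(t)\operatorname{Re}(F_1+F_2)(t)\,dt=\operatorname{Re}\bigl(P(iY)-P(iy)\bigr).
$$

The integral over $[t_0,\infty)$ is at least $2\pi^2U(y)$, since $\arctan x\le x$ for $x\ge0$. On $(-\eta,t_0)$ we have $|k_y(t)|\le t_0/y^2$. ∎

### A.4. The symmetric equilibrium

*Proof of Proposition 1.* We first prove existence and uniqueness. The functional

$$
\mu\mapsto\iint\frac{d\mu(s)\,d\mu(t)}{s+t}+2\int\log(t-\eta)\,d\mu(t)
$$

is weakly continuous on the probability measures on $[t_0,t_0+1]$, so it has a minimizer $\mu$. Let $\ell_\mu(t)$ be the expected loss (1) of level $t$ against $\mu$. Differentiating the functional toward a point mass at $t$ gives $\ell_\mu(t)\ge\int\ell_\mu\,d\mu$ on this interval. Beyond the interval $\ell_\mu$ is increasing. Hence $(\mu,\mu)$ is an NE.

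If $(\tilde\mu,\tilde\mu)$ is also an NE, put $\delta=\mu-\tilde\mu$. The best response conditions give $\int\ell_\mu\,d\delta\le0\le\int\ell_{\tilde\mu}\,d\delta$. Subtracting yields

$$
0\ge\iint\frac{d\delta(s)\,d\delta(t)}{s+t}=\int_0^\infty\left(\int e^{-ut}\,d\delta(t)\right)^2du .
$$

Since $\delta$ has finite support and distinct exponentials are linearly independent, $\delta=0$. The bounds on $w$ follow from Lemma 1(b) and (c).

We now count the levels. For small $\varepsilon$ we have $0<w<1$, so $\Lambda\asymp1$ by Lemma 2. We drop the index $j$.

*Step 1: behavior near the origin.* Since $t_0$ is used, (3) and (5) give $|r'(z)|\lesssim1/\varepsilon$ for $\operatorname{Re}z\ge-\eta$. In particular, $|F'(iy)|\lesssim1/\varepsilon$ for $y\ge0$. Since $F(t_0)=0$, we also have

$$
F(z)=\log\frac{z-\eta}{\varepsilon}+O(1)\qquad(|z|\le t_0,\ \operatorname{Re}z\ge-\eta).
$$

It follows that $\int_{-\eta}^{t_0}|\operatorname{Re}F|\,dt\lesssim\varepsilon$ and $\pi\le|F(0)|\lesssim1$.

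*Step 2: the shape of $\Gamma$.* Here $P(iy)=|F(iy)|^2\ge0$ and $P(iY)=O(1)$. Lemma 6 gives $U(\varepsilon)=O(1)$. By (9) and monotonicity, $U=O(1)$ on $[0,Y]$.

Step 1 gives $\Gamma(0)=|F(0)|^4\asymp1$. If $\nu=0$, then (10) would give $\Gamma(0)\asymp\varepsilon$, which is impossible for small $\varepsilon$. So $\nu=2$ and $\zeta_1=\zeta_2=\zeta$. At $y=0$, (10) gives $|\zeta|^4\asymp\varepsilon^3$. Thus

$$
\Gamma(y)\asymp\frac{|y^2+\zeta^2|^2}{\bar y^{3}}\quad(0\le y\le Y),\qquad \rho:=|\zeta|\asymp\varepsilon^{3/4}. \tag{12}
$$

In particular, $\Gamma\lesssim1$. By (7), $|F(iy)|\le\Gamma(y)^{1/4}\lesssim1$, so $|H(iy)|\asymp1$. Therefore

$$
\left|\frac{H(iy)}{F(iy)}\right|^2=\frac{|H(iy)|^4}{\Gamma(y)}\asymp\frac1{\Gamma(y)}\qquad(0\le y\le Y). \tag{13}
$$

*Step 3: evaluation of (11).* On $[0,\varepsilon]$, (12) and (13) give $|F(iy)|\asymp|H(iy)|\asymp1$. There $\log|H/F|$ vanishes at $y=0$ and has derivative $O(1/\varepsilon)$. This range contributes $O(1)$.

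For $y\ge Y$ we have $\operatorname{Re}F(iy)\gtrsim\log y$ and $\operatorname{Im}F(iy)=O(1)$. Hence

$$
|H/F|^2=1+\frac{4\pi(\pi-\operatorname{Im}F)}{|F|^2}=1+O\!\left(\frac1{\log^2y}\right),
$$

and this range also contributes $O(1)$.

On $[\varepsilon,Y]$ we use (12) and (13). With $\theta=\min(y/\rho,\rho/y)$, the difference $\log|y^2+\zeta^2|-2\log\max(y,\rho)$ lies between $\log(1-\theta^2)$ and $\log(1+\theta^2)$. Its integral against $dy/y$ is therefore $O(1)$. Since $N=2M$, (11) becomes

$$
\begin{aligned}
2\pi^2M&=\int_\varepsilon^\rho3\log\frac y\varepsilon\,\frac{dy}y+\int_\rho^Y\log\frac1y\,\frac{dy}y+O(L)\\
&=\frac32\left(\frac L4\right)^2+\frac12\left(\frac{3L}4\right)^2+O(L)=\frac38L^2+O(L).
\end{aligned}
$$

This is the claimed formula. ∎

### A.5. The lower bound

*Proof of Proposition 2.* Let $w=\max(w_1,w_2)\le\varphi$. The first claim follows from Lemma 1(b). For the second we may assume $w<1/(64L)$, since otherwise $w\ge L^{-2}$ for small $\varepsilon$. Then $w\ge\eta$, and $\Lambda\lesssim\log L$ by Lemma 2.

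*Step 1: preliminary bounds.* By (5) and (6),

$$
|r_j(z)|\le\frac{w}{|z+t_0|}+O(L)\qquad(\operatorname{Re}z\ge-\eta).
$$

Hence $\Gamma(y)\lesssim L^4$ for $w\le y\le Y$, and

$$
\int_{-\eta}^{t_0}|\operatorname{Re}F_j|\,dt\lesssim w+\varepsilon L\lesssim Lw .
$$

By (7), $|P(iy)|\le\Gamma(y)^{1/2}$. Also $|P(iY)|\lesssim\Lambda$. Lemma 6 now gives

$$
U(y)\lesssim\Lambda+\Gamma(y)^{1/2}\qquad(Lw\le y\le Y). \tag{14}
$$

*Step 2: an upper bound on $\Gamma$.* Each interval $[|\zeta_l|/2,\,2|\zeta_l|]$ contains at most one of the numbers $Lw$, $8Lw$ and $64Lw$. Since $\nu\le2$, one of these numbers, say $\lambda$, lies in none of the intervals. For small $\varepsilon$ we have $\varepsilon\le\lambda<1$.

Put $\gamma(y)=y\prod_l\max(1,|\zeta_l|/y)^2$. By (10),

$$
\Gamma(y)\lesssim\Lambda^2e^{U(y)}\gamma(y)\quad(\lambda\le y\le1),\qquad
\Gamma(\lambda)\asymp\Lambda^2e^{U(\lambda)}\gamma(\lambda). \tag{15}
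$$

Fix $y\in[\lambda,1]$. There are two cases.

- If $|\zeta_l|\le y$ for every $l$, then $\gamma(y)=y$. From (9) and (15) we get $\Gamma(y)\lesssim\Lambda^2$. Then (14) gives $U(y)\lesssim\Lambda\lesssim\log L$. Using (15) again yields $\Gamma(y)\le L^{O(1)}y$.
- If $|\zeta_l|>y$ for some $l$, then $\gamma(y)/\gamma(\lambda)\le\lambda/y$. Since $U$ is nonincreasing, (15) yields $\Gamma(y)\lesssim\Gamma(\lambda)\lambda/y\lesssim L^5w/y$.

So there is a constant $A_0\ge2$, depending only on $\kappa$, such that

$$
\Gamma(y)\le L^{A_0}\max(y,\,w/y)\qquad(\lambda\le y\le1). \tag{16}
$$

*Step 3: counting.* Let $D=\log(1/w)-2A_0\log L$. If $D\le0$, then $w\ge L^{-2A_0}$ and we are done. Otherwise the interval $[L^{A_0}w,\,L^{-A_0}]$ lies in $[\lambda,1]$ and has logarithmic length $D$.

By (16), on this interval $\log(1/\Gamma(y))$ is at least the logarithmic distance from $y$ to the nearer endpoint. Its integral against $dy/y$ is thus at least $D^2/4$.

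By (7), the logarithm in (11) is nonnegative everywhere and is at least $\log(1/\Gamma(y))$ on this interval. Therefore $D^2/4\le\pi^2N+O(1)$, so $D\le2\pi\sqrt N+O(1)$. This gives (4) with $A=2A_0+1$. ∎

### A.6. Data quality with and without information sharing

*Proof of Proposition 3.* (a) Lemma 1(b) and (c) give $\max(w_1,w_2)>0$ and $\min(w_1,w_2)=O(\varepsilon)$. The bounds on $\bar n$ follow.

Let $T_j\sim\mu_j$ be independent and $S=T_1+T_2$, so that $V=v\,\mathbb E[1/S]$. Write

$$
\frac1S=\sum_{j=1}^2\frac{(T_j-\eta)\mathbf 1_{\{T_j>t_0\}}}{S^2}+\frac{2\eta+\varepsilon\,\#\{j:T_j=t_0\}}{S^2}.
$$

By the equality in (3), the sum has expectation $\bar n$. The last term lies between $0$ and $2t_0/S^2$. Choose $j$ with $w_j>0$. Condition (3) for insurer $j'$, followed by (5) and Lemma 2, gives

$$
\mathbb E[S^{-2}]\le\mathbb E\frac1{T_{j'}-\eta}\lesssim r_{j'}(t_0)\le L+1 .
$$

This proves the formula for $V$.

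The potential $(t_1+t_2)^{-1}+\sum_j\log(t_j-\eta)$ attains its minimum on $[t_0,\infty)^2$, and a minimizer is a pure NE. In any pure NE, $\bar n$ is an integer, so it equals $1$ for small $\varepsilon$. In the symmetric NE, $\bar n=2-O(\varepsilon)$.

(b) Put $x_j=\sigma+m_j$. Barreto et al. (2023, Section 4.2) show that the first stage payoff without sharing is

$$
\frac{a^2}{9b}+\frac{\sigma^2(2x_{j'}-\sigma)^2x_j}{b\,(4x_1x_2-\sigma^2)^2}-\log_\alpha\frac{m_0}{m_j}.
$$

Its derivative in $m_j$ is $b^{-1}\bigl(v/(9m_j)-g_j\bigr)$, where

$$
g_j=\frac{\sigma^2(2x_{j'}-\sigma)^2(4x_1x_2+\sigma^2)}{(4x_1x_2-\sigma^2)^3}.
$$

This is a smooth positive function of $(m_1/\sigma,m_2/\sigma)\in[0,\kappa]^2$, equal to $5/27$ at the origin. Since it is bounded, all sufficiently small $m_j$ are strictly dominated. What remains is a continuous game on compact intervals, which has a mixed NE (Glicksberg, 1952).

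Every $m_j$ used in an NE satisfies $m_j\,\mathbb E[g_j]\le v/9$, with equality if $m_j<m_0$. Here the expectation is over the rival's choice. Since $g_j\gtrsim1$, both insurers use only variances $m_j\lesssim v=\varepsilon m_0$. Thus equality holds and $g_j=5/27+O(\varepsilon)$, so $m_j=(3/5+O(\varepsilon))v$. The posterior variance is $m_j/(1+m_j/\sigma)$, which proves (b).

(c) In the symmetric NE with sharing, the expected investment multiplied by $\log\alpha$ is

$$
L+\mathbb E\log(T_j-\eta)=L+c_j-\mathbb E[1/S]=L+O(1),
$$

by Lemma 2 and part (a). Without sharing, the proof of (b) gives $\log(m_0/m_j)=L+O(1)$. ∎
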